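# Variable Saturation in Robust Elastic Net Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many variables the robust elastic net (REN) can select. The model adds a ridge term to a matrix of trimmed inner products, partly to escape the saturation of the Lasso. We show that trimming brings saturation back. For a random design with $N$ rows, $p\le e^{o(\sqrt N)}$ columns and a fixed trimming fraction, no local minimizer selects more than $(\kappa+o(1))N$ variables, whatever the response and the $l_1$ radius. The constant $\kappa$ is explicit, sharp and finite for every ridge weight. It is also the value of $p/N$ at which REN ceases to be convex. Outliers can lower the ceiling much further: with $n$ Gaussian rows, $m$ outlying rows and REN parameter $\alpha$, its worst-case value is $n/(\alpha m)$ up to logarithms. Finally, on arbitrary designs the robust Lasso saturates at $\binom N{m+1}$ variables, up to a factor $2(m+1)$.

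## 1 Introduction

The number of variables that a sparse regression method can select limits the signals it can recover. With $N$ observations, the Lasso always has a solution with at most $N$ nonzero coefficients [4]. This is called saturation. The elastic net [3] removes it by adding a ridge term, and can select all $p$ variables.

Both methods see the data only through inner products, which one outlier can ruin. Chen, Caramanis and Mannor [2] obtain a robust Lasso by discarding the $m$ largest terms of each inner product. Liu, Lin and Yang [1] list saturation among the defects that this estimator inherits from the Lasso, and introduce the robust elastic net to overcome them. Their theorems bound the estimation and optimization errors. To our knowledge, the number of variables that either robust method can select has not been studied. The classical arguments do not apply, for two reasons:

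- **Loss of low rank.** Each pair of columns discards its own rows, so the trimmed Gram matrix can have rank far above $N$.
- **Loss of positivity.** The same matrix can have negative eigenvalues that a fixed ridge does not offset.

We show that the first effect governs the robust Lasso on extremal designs. The second governs random and corrupted designs, where it makes REN saturate.

### 1.1 Related Work

The guarantees in [1, 2] build on the analysis of indefinite quadratic losses in [5]. They bound curvature from below on sparse vectors. A saturation bound needs negative curvature on every large set of columns.

The use of second-order conditions to limit a support is old. It appears in population genetics [6], in random quadratic programs over the simplex [7, 8], and in the stability bound on the number of coexisting species [9]. In the random models, the matrix entries are independent up to symmetry.

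On the spectral side, the closest result is that of Jurczak and Rohde [10], who locate the positive definiteness threshold of a covariance estimator for missing data. Ghosh, Mukherjee and Talukdar [11] study truncated covariance matrices in which the truncation acts on whole observations. Here each entry is cut at its own order statistic. We use the resolvent method of [12] for the bulk of the spectrum. For its edge, we adapt the barrier method of [13, 14], with the regularity shifts of Chafaï and Tikhomirov [15], to indefinite increments.

### 1.2 Contributions

- We find the sharp saturation constant of REN on random designs, without moment assumptions, and show that it is also the convexity threshold.
- We determine up to logarithms how far outliers can lower the saturation level. It follows that the outlier condition in [1] is necessary for REN, up to logarithms, for each fixed $\alpha>0$.
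- We give nearly matching bounds for the robust Lasso on arbitrary designs.

## 2 Saturation of the REN Model

### 2.1 Problem Setup

Let $X\in\mathbb R^{N\times p}$ have columns $X_j$, let $y\in\mathbb R^N$, and let $0\le m<N$.

**Definition 1 (Trimmed Inner Product).** For $a,b\in\mathbb R^N$, discard the $m$ products $a_kb_k$ of largest absolute value, taking lower indices first in case of ties. The sum of the remaining products is $\langle a,b\rangle_m$.

This is the definition in [2], and the one used in the proofs of [1], where $m$ is written $n_o$. Put $T_{ij}=\langle X_i,X_j\rangle_m$ and $\hat\gamma_j=\langle X_j,y\rangle_m$. The REN program is
$$
\min_{\|\beta\|_1\le R}\ \tfrac12\beta^\top\hat\Gamma\beta-\hat\gamma^\top\beta,\qquad \hat\Gamma=\alpha T+(1-\alpha)I. \tag{1}
$$
We take $\alpha\in(0,1]$ and write $\lambda=(1-\alpha)/\alpha$, so that $\hat\Gamma=\alpha(T+\lambda I)$. The robust Lasso is the case $\alpha=1$. The principal submatrix of a matrix $A$ on a set $S$ is $A_S$.

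**Definition 2 (Random Design).** The entries are $X_{ki}=\xi_{ki}/\sqrt N$, where the $\xi_{ki}$ are i.i.d. with a fixed even, everywhere positive density. Moreover $m=\epsilon N+O(1)$, with $\epsilon\in(0,1)$ and $\alpha$ fixed.

This covers Gaussian entries, heavy-tailed entries, and Gaussian entries contaminated independently by any even density. We write w.h.p. for "with probability tending to one as $N\to\infty$".

### 2.2 The Saturation Level

**Definition 3 (Saturation Level).** $\operatorname{sat}(X)$ is the largest number of nonzero coordinates of a local minimizer of (1), over all responses $y$ and all radii $R>0$.

An upper bound on $\operatorname{sat}(X)$ therefore holds for every signal, noise level and choice of $R$.

## 3 Saturation Guarantees

### 3.1 Preliminaries

Let $\xi,\xi'$ be independent copies of $\xi_{11}$. Define $\tau$ and $\tau_0$ by $P(|\xi\xi'|>\tau)=P(\xi^2>\tau_0)=\epsilon$, and set
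$$
d=\mathbb E[\xi^2 1\{\xi^2\le\tau_0\}],\qquad K(x,x')=xx'\,1\{|xx'|\le\tau\}.
$$
The kernel $K$ defines a Hilbert–Schmidt operator on $L^2$ of the law of $\xi$. Let $\mu_\ell$ be its eigenvalues and put $\mu_*=-\inf_\ell\mu_\ell$. The function $f(x)=\operatorname{sgn}(x)1\{x^2>\tau\}$ satisfies $\langle f,Kf\rangle=0$ and $Kf\ne0$. Hence $K$ is not positive semidefinite, and $\mu_*>0$.

**Definition 4 (Saturation Constant).**
$$
h(u)=\sum_\ell\frac{\mu_\ell^2u^2}{1+\mu_\ell u},\qquad \kappa=\sup_{0<u<1/\mu_*}\{(d+\lambda)u-h(u)\}. \tag{2}
$$

Since $h\ge0$ on this interval and $h(u)=O(u^2)$ near zero, we have $0<\kappa\le(d+\lambda)/\mu_*<\infty$.

### 3.2 Bound for Random Designs

**Theorem 1.** *Under the random design model, let $\log p=o(\sqrt N)$, $q=o(\sqrt N)$ and $\delta>0$. The following hold w.h.p.*

*(a) Every $X'$ that differs from $X$ in at most $q$ rows, including $X$ itself, satisfies $\operatorname{sat}(X')\le(\kappa+\delta)N$.*

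*(b) One can change a single row of $X$ and choose $y$ and $R$ so that every global minimizer of (1) selects at least $\min\{p,(\kappa-\delta)N\}$ variables.*

**Remark 1.** Without trimming and with unit variance, $K(x,x')=xx'$ and the expression in (2) is $\lambda u+u/(1+u)$. Its supremum over $u>0$ is $1$ for the Lasso and $\infty$ for the elastic net, which recovers the two classical facts. Trimming creates a negative eigenvalue of $K$, and this makes $\kappa$ finite for every $\lambda$.

The constant is also sharp without any corruption.

**Corollary 1.** *Under the random design model, let $p/N\to\rho\in(0,\infty)$. If $\rho>\kappa$, then (1) is nonconvex w.h.p. If $\rho<\kappa$, then (1) is strongly convex w.h.p. In the latter case, if $(X,y)$ has a joint density, then w.h.p. the minimizer selects all $p$ variables for all large $R$.*

**Corollary 2.** *Let $\xi$ be standard Gaussian. As $\epsilon\to0$,*
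$$
\kappa\sim\Big(\frac{\pi}{32}\Big)^{1/4}\frac{1-\alpha}{\alpha}\cdot\frac1{\sqrt\epsilon\,\log^{3/4}(1/\epsilon)}\quad(\alpha<1),
\qquad
1-\kappa\sim3\Big(\frac{\epsilon\log^2(1/\epsilon)}4\Big)^{1/3}\quad(\alpha=1).
$$

### 3.3 Bound under Adversarial Corruption

We now let the number of outliers equal the trimming level, as in [1].

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $X$ consist of $n$ authentic rows with i.i.d. $\mathcal N(0,1/n)$ entries and $m$ outlying rows, where $p\ge n$ and $C\log^3p\le m\le n/4$.*

*(a) There is a law for the outlying rows, depending only on $(n,m,p)$, such that with probability at least $1-1/p$, for all $\alpha\in(0,1]$,*
$$
\operatorname{sat}(X)\le \frac{C\,n\log p}{\alpha\, m\log(n/m)}. \tag{3}
$$

*(b) With probability at least $1-1/p$, for all outlying rows and all $\alpha\in[1/m,1]$,*
$$\operatorname{sat}(X)\ge \frac{c\,n}{\alpha\, m\log p}.$$

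**Remark 2.** At a fixed outlier fraction and fixed $\alpha$, the ceiling (3) is $O(\log p)$. The outliers need no knowledge of the data or the signal. If the true coefficient vector has $k$ entries $\pm1$ and $k$ is at least twice the bound (3), every local minimizer has relative $l_2$ error at least $1/\sqrt2$. Thus the condition $m/n\lesssim1/(k\log p)$ of [1] is necessary up to logarithms for fixed $\alpha>0$, even with identity covariance. Thresholding $\hat\gamma$, which corresponds to $\alpha=0$, tolerates a fraction of order $1/(\sqrt k\log p)$ [2]. This is consistent with the experiments of [1] on independent columns, where performance improves as $\alpha$ decreases.

**Remark 3.** Outliers can also raise the ceiling. If $m$ rows have only huge entries, every pair of columns discards exactly those rows, and $T$ is an ordinary Gram matrix. So Theorem 1(a) needs some restriction on $q$.

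### 3.4 Bound for Arbitrary Designs

**Theorem 3.** *Let $\alpha=1$. For all $X,y,R$, some global minimizer of (1) selects at most $(N-m+1)\binom Nm$ variables. There are $X$ and $y$ for which, at every $R>0$, the unique minimizer selects $\binom N{m+1}$ variables.*

**Remark 4.** The bounds differ by a factor of at most $2(m+1)$. The robust Lasso therefore does not inherit the Lasso's ceiling. Trimming one product raises it to order $N^2$, and trimming a fixed fraction makes it exponential in $N$.

## 4 Concluding Remarks

A ridge term removes saturation from a positive semidefinite loss, but it only postpones saturation for the trimmed loss. On random designs REN loses convexity and the ability to select all variables at the same ratio $p/N=\kappa$. Under adversarial corruption the ceiling is set by the outlier fraction.

Our random design results assume independent columns. We do not determine whether the level $\kappa N$ is reached by an entirely uncorrupted design when $p>\kappa N$, nor the exact logarithms in Theorem 2.

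## 5 Proof of Theorem 1

### 5.1 Technical Lemmas

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Constants $c,C$ do not depend on $N$. Besides the Hoeffding and bounded difference inequalities, we use four standard facts.

- **Concentration [16].** If $F$ is a 1-Lipschitz function of independent standard Gaussians, or a convex 1-Lipschitz function of independent signs, then $P(|F-\mathbb EF|>t)\le Ce^{-ct^2}$.
- **Hanson–Wright [17].** If $x$ has independent centered coordinates bounded by $b$, then $P(|x^\top Ax-\mathbb Ex^\top Ax|>tb^2\|A\|_F)\le2e^{-ct}$ for $t\ge1$.
- **Matrix Bernstein [18].** If $Y_k$ are independent centered symmetric $p\times p$ matrices with $\|Y_k\|\le a$ and $\|\sum\mathbb EY_k^2\|\le b$, then $P(\|\sum Y_k\|>t)\le2p\exp(-t^2/(2b+2at/3))$.
- **Lidskii's inequality.** For a 1-Lipschitz $f$ and symmetric $s\times s$ matrices, $\Phi_f(A)=s^{-1}\operatorname{tr}f(A)$ satisfies
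$$
|\Phi_f(A)-\Phi_f(B)|\le\|A-B\|_*/s\le\|A-B\|_F/\sqrt s. \tag{4}
$$

**Lemma 1.** *If $T_S+\lambda I$ has at least two negative eigenvalues for every $S$ of size $s$, then $\operatorname{sat}(X)<s$.*

*Proof.* Suppose the support of a local minimizer $\beta$ contains such an $S$. There is a $w$ supported on $S$ with $w^\top\hat\Gamma w<0$ and $\operatorname{sgn}(\beta)^\top w=0$. For small $|t|$, the point $\beta+tw$ has the same $l_1$ norm as $\beta$. The objective is strictly concave in $t$, a contradiction. ∎

Define $\tau_\pm$ by $P(|\xi\xi'|>\tau_\pm)=\epsilon\mp N^{-1/4}$. Then $\tau_\pm\to\tau$.

**Lemma 2.** *If $\log p=o(\sqrt N)$ and $q=o(\sqrt N)$, the following hold w.h.p.*

*(i) For all $i\ne j$, the entry $T_{ij}$ keeps every row with $|\xi_{ki}\xi_{kj}|\le\tau_-$ and discards every row with $|\xi_{ki}\xi_{kj}|>\tau_+$.*

*(ii) $\max_i|T_{ii}-d|=o(1)$.*

*(iii) Changing any $q$ rows arbitrarily changes each entry of $T$ by at most $Cq/N$.*

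*Proof.* For a fixed pair, Hoeffding's inequality shows that at least $m$ absolute products exceed $\tau_-$ and at most $m$ exceed $\tau_+$, except with probability $2e^{-c\sqrt N}$. A union bound gives (i).

The same argument with quantiles of $\xi^2$ places $T_{ii}$ between two averages of bounded i.i.d. variables whose means tend to $d$. Hoeffding's inequality then gives (ii).

Choose $b$ so that $P(|\xi\xi'|>b)$ and $P(\xi^2>b)$ are at most $\epsilon/2$. W.h.p., for all $i,j$, at most $m-q$ absolute products exceed $b$. So all kept products are at most $b$ in absolute value after any $q$ or fewer rows are changed. Changing one row replaces at most one kept product, which gives (iii). ∎

An *odd kernel* is a bounded symmetric function $L(x,x')$ that is odd in each argument. Put $\|L\|_2^2=\mathbb EL(\xi,\xi')^2$ and $h_L(u)=u^2\operatorname{tr}[L^2(I+uL)^{-1}]$. Then $h_K=h$, and $h_L(u)$ is jointly continuous in $u$ and in $L$ (for $\|\cdot\|_2$) wherever $I+uL$ is invertible.

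Let $M[L]$ have zero diagonal and off-diagonal entries $N^{-1}\sum_kL(\xi_{ki},\xi_{kj})$. For a fixed $S$ of size $s$, independence of the rows gives
$$
\mathbb E\|M[L]_S\|_F^2\le s^2\|L\|_2^2/N. \tag{5}
$$

Call $L$ *simple* if $L(x,x')=v(x)^\top\Lambda v(x')$, where $\Lambda$ is symmetric and $v:\mathbb R\to\mathbb R^r$ is bounded and odd with $\mathbb Ev(\xi)v(\xi)^\top=I$. The nonzero eigenvalues of $L$ are then those of $\Lambda$. Let $V_k$ be the $p\times r$ matrix with rows $v(\xi_{ki})^\top$, and let $W=N^{-1}\sum_kV_k\Lambda V_k^\top$. If $L$ is bounded uniformly in $N$ and $\log p=o(\sqrt N)$, Hoeffding's inequality on the diagonal gives
$$
\|W-M[L]-(\operatorname{tr}\Lambda)I\|\to0\quad\text{in probability and in mean.} \tag{6}
$$

The discarded rows depend only on the absolute values $|\xi_{ki}|$. These are independent of the signs $\sigma_{ki}=\operatorname{sgn}\xi_{ki}$. Let $\Delta$ be $T-M[L]$ with its diagonal set to zero. Then
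$$
\Delta_{ij}=\frac1N\sum_k\sigma_{ki}\sigma_{kj}e_{kij}, \tag{7}
$$
where $e_{kii}=0$ and each $e_{kij}$ is a function of the absolute values. On the event in Lemma 2(i), which also depends only on the absolute values, we have $|e_{kij}|\le U(\xi_{ki},\xi_{kj})$ with
$$
U=|K-L|+\tau_+1\{\tau_-<|xx'|\le\tau_+\},\qquad \mathbb EU^2\le2\|K-L\|_2^2+CN^{-1/4}. \tag{8}
$$

**Lemma 3.** *If $p/N\to\rho\in(0,\infty)$, the expected empirical spectral distribution of $M[K]$ converges weakly to a law $\nu_\rho$. The function $u(z)=\rho\int(t-z)^{-1}\nu_\rho(dt)$ satisfies*
$$
\rho+zu+h(u)=0\qquad(\operatorname{Im}z>0). \tag{9}
$$
*If $\rho>\kappa$, then $\nu_\rho$ gives positive mass to $(-\infty,-d-\lambda)$.*

*Proof.* By (5) the expected spectral distributions are tight, so we may work along convergent subsequences.

First take a simple kernel $L$ and fix $z$. Let $G=(W-zI)^{-1}$, let $G_k$ be the same resolvent with the $k$th summand of $W$ removed, and put
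$$
P_k=V_k^\top GV_k/N,\qquad Q_k=V_k^\top G_kV_k/N,\qquad u_N=\mathbb E\operatorname{tr}G/N.
$$
The matrices $P_k,Q_k$ are bounded, and the resolvent identity gives $(I+Q_k\Lambda)P_k=Q_k$.

Given $G_k$, the matrix $Q_k$ has mean $N^{-1}(\operatorname{tr}G_k)I$ and its entries have variance $O(1/N)$. Each summand has rank at most $r$, so $|\operatorname{tr}G-\operatorname{tr}G_k|\le Cr/\operatorname{Im}z$. By bounded differences, $Q_k-u_NI\to0$ in probability. The limit $u$ of $u_N$ has positive imaginary part, so $P_k\to u(I+u\Lambda)^{-1}$. Taking expected traces in $WG=I+zG$ gives
$$
\rho+zu=\operatorname{tr}[u\Lambda(I+u\Lambda)^{-1}]=u\operatorname{tr}\Lambda-h_L(u).
$$
By (6), shifting $z$ by $\operatorname{tr}\Lambda$ gives (9) for $M[L]$, with $h_L$ in place of $h$.

Now let simple kernels $L$ tend to $K$. By (4), by (5) applied to $K-L$, and by continuity of $h_L$, every subsequential limit for $M[K]$ satisfies (9). For large $\operatorname{Im}z$, $u$ is small and (9) reads $u/(\rho+h(u))=-1/z$. The left side is injective near zero, so the limit is unique.

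Finally, suppose $\nu_\rho$ is supported in $[-d-\lambda,\infty)$. For $x>d+\lambda$, the function $u(-x)$ is positive and continuous, and it tends to zero as $x\to\infty$. While $u(-x)<1/\mu_*$, equation (9) gives $\rho=xu-h(u)$. Since $h(u)\to\infty$ as $u\uparrow1/\mu_*$, the value $1/\mu_*$ is never reached. Therefore $\rho\le\kappa+(x-d-\lambda)/\mu_*$ for all $x>d+\lambda$, and so $\rho\le\kappa$. ∎

The next lemma shows that no choice of columns, however it depends on the data, changes this limit.

**Lemma 4.** *Let $\log p=o(\sqrt N)$, $s\le p$ and $s/N\to\rho\in(0,\infty)$. For every bounded 1-Lipschitz $f$,*
$$
\max_{|S|=s}\Big|\Phi_f(T_S-dI)-\int f\,d\nu_\rho\Big|\to0\quad\text{in probability.}
$$

*Proof.* There are at most $p^s=e^{o(N^{3/2})}$ sets $S$. Write $\xi_{ki}=\chi(g_{ki})$, with $g_{ki}$ standard Gaussian and $\chi$ an odd increasing bijection. Fix $\delta>0$. Bounded odd Lipschitz functions are dense among the odd functions in Gaussian $L^2$. So there is a simple $L$ with $\|K-L\|_2\le\delta$ and $v\circ\chi$ Lipschitz.

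*The simple part.* We have $W_S=N^{-1}Z(I_N\otimes\Lambda)Z^\top$, where $Z$ consists of the rows of $[V_1,\dots,V_N]$ indexed by $S$. Since $\|Z\|_F\le CN$, any two Gaussian arrays $g,g'$ satisfy
$$\|W_S-W_S'\|_*\le C\|Z-Z'\|_F\le C\|g-g'\|_F.$$
By (4), $\Phi_f(W_S-(\operatorname{tr}\Lambda)I)$ is $C/N$-Lipschitz in $g$. It is thus within $\delta$ of its mean except with probability $Ce^{-cN^2}$, and w.h.p. this holds for all $S$. By (4)–(6) and Lemma 3, the mean is within $\sqrt\rho\,\delta+o(1)$ of $\int f\,d\nu_\rho$.

*The remainder.* By (8) and Hoeffding's inequality, w.h.p. $|e_{kij}|\le C$ and $\sum_ke_{kij}^2\le3\delta^2N$ for all indices. Condition on absolute values with this property. By (7),
$$
\|\Delta_S\|_F^2\le\frac{3\delta^2s^2}N+\frac F{N^2},\qquad F=\sum_{i\ne j\in S}\ \sum_{k\ne l}e_{kij}e_{lij}\,\sigma_{ki}\sigma_{kj}\sigma_{li}\sigma_{lj}.
$$
Let $F_0$ be the same sum with all coefficients equal to one. Every monomial in the signs has mean $0$ or $1$, so $\|F\|_{L^t}\le C\|F_0\|_{L^t}$ for even $t$.

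Moreover $F_0=Y^4-\mathbb EY^4$, where $Y$ is the Schatten 4-norm of the $N\times s$ sign matrix. The function $Y$ is convex and 1-Lipschitz, and $\mathbb EY^4=O(N^3)$. Hence $\mathbb EY=O(N^{3/4})$ and $\|Y-\mathbb EY\|_{L^{4t}}\le C\sqrt t$. This gives
$$
\|F\|_{L^t}\le C(N^{9/4}\sqrt t+t^2).
$$
Take an even $t\sim c_\delta N^{3/2}$, with $c_\delta$ so small that the right side is at most $\delta^2N^3/e$. Markov's inequality gives $P(F>\delta^2N^3)\le e^{-t}$. By a union bound, w.h.p. $\|\Delta_S\|_F\le C_\rho\delta\sqrt s$ for all $S$, where $C_\rho$ depends only on $\rho$.

Combine the two parts using (4), (6) and Lemma 2(ii), and let $\delta\to0$. ∎

Let $T^{(k)}$ be $T$ with the term of row $k$ omitted from every sum, the discarded sets being unchanged.

**Lemma 5.** *If $p/N\to\rho\in(0,\kappa)$, there is $c>0$ such that $T+\lambda I\succeq cI$ w.h.p. The same holds for $T^{(N)}$.*

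*Proof.* Choose $u_0\in(0,1/\mu_*)$ with
$$
(\rho+h(u_0))/u_0<d+\lambda. \tag{10}
$$

*Step 1: discretization.* Let $r=\lceil\log^3N\rceil$. Split $(0,\infty)$ into intervals $I_1,\dots,I_r$ of equal probability for $|\xi|$. Put $v_a(x)=\sqrt r\operatorname{sgn}(x)1\{|x|\in I_a\}$ and $\Lambda_{ab}=\langle v_a,Kv_b\rangle$. The resulting simple kernel $L$ averages $K$ over cells. Thus $|L|\le\tau$, and the spectrum of $\Lambda$ lies in $[-\mu_*,\tau]$.

On the positive quadrant, $K=\min(xx',\tau)-\tau1\{xx'>\tau\}$. Both terms are nondecreasing in each variable and take values in $[0,\tau]$. For each term, the oscillations on the cells sum to at most $\tau$ along each of the $2r-1$ diagonals. Hence $\|K-L\|_2^2\le8\tau^2/r$. In particular $h_L(u_0)\to h(u_0)$.

By (8) and the Hoeffding and bounded difference inequalities, w.h.p.
$$
\max_{i,j}\sum_ke_{kij}^2\le CN/r,\qquad\max_k\sum_{i,j}e_{kij}^2\le CN^2/r.
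$$
Condition on the absolute values. The $N$ matrices summed in (7) are independent and centered, with norms at most $C/\sqrt r$. Their expected squares sum to the diagonal matrix with entries $N^{-2}\sum_{k,j}e_{kij}^2\le C/r$. Matrix Bernstein gives $\|\Delta\|\to0$ in probability.

*Step 2: one barrier update.* The notation $\tilde O$ hides powers of $\log N$. Call a matrix $B\succ0$ *admissible* if $G=B^{-1}$ satisfies
$$u:=\operatorname{tr}G/N\le u_0,\qquad \|G\|\le N^{3/4}.$$
Then $\|G\|_F=O(N^{7/8})$. Let $V$ be a copy of $V_1$ independent of $B$, and put $Q=V^\top GV/N$. Apply Hanson–Wright to the columns of $V$ and to their pairwise sums. With probability at least $1-N^{-2}$,
$$
\|Q-uI\|=\tilde O(N^{-1/8}),\qquad\|GV\|_F^2=\tilde O(\|G\|_F^2). \tag{11}
$$
On this event $B'=B+V\Lambda V^\top/N\succeq(1-\mu_*\|Q\|)B\succeq cB$. By Woodbury's identity its inverse is
$$
G'=G-N^{-1}GV\Lambda(I+Q\Lambda)^{-1}V^\top G.
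$$
It follows that $\|G'-G\|_F=\tilde O(N^{-1/8})\|G\|_F$, and that
$$
\operatorname{tr}G'=\operatorname{tr}G+\frac{\|G\|_F^2}N\big(\zeta+\tilde O(N^{-1/8})\big),\qquad
\zeta=-\frac{\operatorname{tr}[\Lambda(I+u\Lambda)^{-1}V^\top G^2V]}{\|G\|_F^2}.
$$
We have $\zeta=\tilde O(1)$ on the event (11), and $\mathbb E\zeta^2=\tilde O(1)$ by Hanson–Wright. Since $-\mu/(1+u\mu)$ is nondecreasing in $u$,
$$
\mathbb E\zeta=-\operatorname{tr}[\Lambda(I+u\Lambda)^{-1}]\le h_L(u_0)/u_0-\operatorname{tr}\Lambda. \tag{12}
$$
Put $\theta=(\zeta+N^{-1/10})/N$. On the event (11) we have $|\theta|\,\|G'\|=\tilde O(N^{-1/4})$. So for large $N$, $B'+\theta I\succ0$ and
$$
\begin{aligned}
\operatorname{tr}(B'+\theta I)^{-1}&=\operatorname{tr}G'-\theta\|G'\|_F^2\big(1+\tilde O(N^{-1/4})\big)\\
&=\operatorname{tr}G-\frac{\|G\|_F^2}N\big(N^{-1/10}+\tilde O(N^{-1/8})\big)\le\operatorname{tr}G.
\end{aligned}
$$
If $B'+\theta I$ has an eigenvalue below $N^{-3/4}$, add a further $N^{-3/4}I$. This extra shift lowers the trace of the inverse by at least $N^{3/4}/2$. In either case the resulting matrix is admissible.

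*Step 3: iteration.* Start from $B=pI/(Nu_0)$ and apply Step 2 with $V_1,\dots,V_N$ in turn. Stop if (11) fails, which happens with probability at most $1/N$. The trace of the inverse starts at $Nu_0$ and never increases. So there are at most $2u_0N^{1/4}$ extra shifts, of total size $O(N^{-1/2})$.

Chebyshev's inequality for the stopped martingale $\sum_k(\zeta_k-\mathbb E[\zeta_k\mid V_1,\dots,V_{k-1}])$, together with (12), gives w.h.p.
$$\sum_k\theta_k\le h_L(u_0)/u_0-\operatorname{tr}\Lambda+o(1).$$
The final matrix is positive definite, so
$$
W-(\operatorname{tr}\Lambda)I\succeq-\Big(\frac{\rho+h(u_0)}{u_0}+o(1)\Big)I.
$$
The claim for $T$ follows from (6), Step 1, Lemma 2(ii) and (10). For $T^{(N)}$, omit the last summand throughout. ∎

### 5.2 Main Proof

**(a)** Fix $\rho\in(\kappa,\kappa+\delta)$ and $s=\lceil\rho N\rceil$. We may assume $p\ge s$. Let $f(t)=\min\{1,(-t-d-\lambda)_+\}$. By Lemma 3, $c_0=\int f\,d\nu_\rho>0$.

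Let $T'$ be the trimmed Gram matrix of $X'$. Lemma 2(iii) gives $\|T'_S-T_S\|_F/\sqrt s\le Cq\sqrt s/N=o(1)$. By Lemma 4 and (4), w.h.p. $\Phi_f(T'_S-dI)\ge c_0/2$ for all such $X'$ and all $S$ of size $s$. Each $T'_S+\lambda I$ then has at least $c_0s/2\ge2$ negative eigenvalues, and Lemma 1 applies.

**(b)** We may assume $\delta<\kappa$. Let $S$ consist of the first $s=\min\{p,\lceil(\kappa-\delta)N\rceil\}$ indices, and let $\Gamma^0$ be the REN matrix of the first $N-1$ rows. Lemma 5, applied with $N-1$ rows and with further columns adjoined if necessary, gives $\Gamma^0_S\succ0$ w.h.p. Put
$$g=\max_{i,j}|\Gamma^0_{ij}|,\qquad a=2sg+1,\qquad z=\Gamma^01_S+a1_S,\qquad R=s.$$

Consider $f_0(\beta)=\frac12\beta^\top\Gamma^0\beta-z^\top\beta$. If $1_S+w$ is feasible, then $\sum_{i\in S}w_i\le-\|w_{S^c}\|_1$ and $\|w\|_1\le2s$. Hence
$$
f_0(1_S+w)-f_0(1_S)=\tfrac12w^\top\Gamma^0w-a\sum_{i\in S}w_i\ge\tfrac12w_S^\top\Gamma^0_Sw_S+\|w_{S^c}\|_1.
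$$
So $1_S$ is the unique minimizer of $f_0$ on the $l_1$ ball.

Replace the last row of $X$ by $\eta z^\top$. For small $\eta>0$ this row is kept in every entry of $T$, so $\hat\Gamma=\Gamma^0+\alpha\eta^2zz^\top$. Let $y_N=1/\eta$, let $y_1,\dots,y_m$ be sufficiently large, and let the other responses be zero. Then $\hat\gamma=z$. By compactness, all global minimizers of (1) tend to $1_S$ as $\eta\to0$. For small $\eta$ their supports contain $S$. ∎

## 6 Proof of Corollary 1

Nonconvexity for $\rho>\kappa$ follows from Lemmas 3 and 4 with $s=p$. Strong convexity for $\rho<\kappa$ is Lemma 5. In that case the minimizer for large $R$ is $\hat\Gamma^{-1}\hat\gamma$. Its $i$th coordinate is a nonzero multiple of
$$F_i=(\operatorname{adj}(T+\lambda I)\,\hat\gamma)_i.$$

There are finitely many patterns of discarded sets, and for each pattern $F_i$ is a polynomial in $(X,y)$. Almost surely, $(X,y)$ is not a root of any of these polynomials that is not identically zero. It remains to show that the polynomials of the realized pattern are not identically zero.

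By Lemma 5, exchangeability of the rows of $X$ and Markov's inequality, w.h.p. $T^{(k)}+\lambda I\succ0$ for all but $o(N)$ indices $k$. For each $i$, one such $k$ is among the $N-m$ rows kept in $\hat\gamma_i$. View $F_i$ as a polynomial in $y$ and the $k$th row of $X$. The coefficient of $X_{ki}y_k$ is the principal minor of $T^{(k)}+\lambda I$ that omits $i$, and this minor is positive. ∎

## 7 Proof of Corollary 2

Write $K=x\otimes x-E$, where $E(x,x')=xx'1\{|xx'|>\tau\}$. Put $\omega=\|E\|$ and $b=\|E\|_2^2=\langle x,Ex\rangle$. The density of $|\xi\xi'|$ is $\frac2\pi K_0(t)\sim\sqrt{2/(\pi t)}\,e^{-t}$, where $K_0$ is the modified Bessel function. Therefore
$$
\epsilon\sim\sqrt{2/(\pi\tau)}\,e^{-\tau},\qquad\tau\sim\log(1/\epsilon),\qquad b\sim\epsilon\tau^2.
$$
Also $1-d=O(\epsilon\log(1/\epsilon))=O(b)$.

*The most negative eigenvalue.* The operator $E$ annihilates even functions. On odd functions, the substitution $x=\sqrt\tau e^{a/\tau}$ makes it unitarily equivalent to $c_\tau k_\tau$ on $L^2(\mathbb R,da)$, where $c_\tau=\sqrt{2\tau/\pi}\,e^{-\tau/2}$ and
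$$
k_\tau(a,a')=\exp\Big(\frac{3(a+a')}{2\tau}-\frac\tau4\big(e^{2a/\tau}+e^{2a'/\tau}-2\big)\Big)1\{a+a'>0\}.
$$
Since $k_\tau\le e^{-(1/2-3/(2\tau))(a+a')}1\{a+a'>0\}$, the Schur test gives $\omega\le(2+o(1))c_\tau$.

As $\tau\to\infty$, $k_\tau$ tends boundedly to $e^{-(a+a')/2}1\{a+a'>0\}$. Consider the normalized indicators of $\{A\le|a|\le2A\}$ and $\{3A\le|a|\le6A\}$. The matrix of the limiting kernel on these two functions tends to $2I$ as $A\to\infty$. So the second largest eigenvalue of $E$ is at least $(2-o(1))c_\tau$. By interlacing, $\mu_*$ lies between this eigenvalue and $\omega$. Thus
$$
\mu_*\sim\omega\sim2c_\tau\sim(32/\pi)^{1/4}\epsilon^{1/2}\tau^{3/4}. \tag{13}
$$

*The remaining spectrum.* In the decomposition $\operatorname{span}(x)\oplus x^\perp$, the first entry of $K$ is $1-b$ and the other blocks have norm at most $\omega$. So the top eigenvalue is $\mu_0=1-b+O(\omega^2)$, and $|\mu_\ell|\le\omega$ for $\ell\ge1$. Since $\|K\|_2^2=1-b$ and $\omega^2=o(b)$, we get $\sum_{\ell\ge1}\mu_\ell^2\sim b$. The expression in (2) equals
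$$
(\lambda+O(b))u+1-\frac1{1+\mu_0u}-h_1(u),\qquad h_1(u)=\sum_{\ell\ge1}\frac{\mu_\ell^2u^2}{1+\mu_\ell u}.
$$

For $\lambda>0$ this is at most $(\lambda+o(1))/\mu_*$. At $u=(1-\delta)/\omega$ with fixed $\delta>0$, we have $h_1(u)=O(b/\omega^2)=O(\sqrt\tau)=o(1/\omega)$. Hence $\kappa\sim\lambda/\mu_*$, and (13) gives the first formula.

For $\lambda=0$, $1-\kappa$ is the infimum of $(1+\mu_0u)^{-1}+h_1(u)+O(b)u$. For small $\epsilon$ we have $h_1(u)\ge bu^2/3$ on $(0,1/\mu_*)$, and $h_1(u)\sim bu^2$ when $\omega u\to0$. The infimum is therefore approached at $u\asymp b^{-1/3}$, where the expression is $(1+o(1))(u^{-1}+bu^2)$. The minimum of $u^{-1}+bu^2$ is $3(b/4)^{1/3}$. ∎

## 8 Proof of Theorem 2

Write the authentic entries as $\xi_{ki}/\sqrt n$. Constants in this section are absolute. With suitable constants, each of the probabilistic estimates below fails with probability at most $1/(10p)$. In particular, $\max_{k,i}\xi_{ki}^2\le C\log p$ and $\max_i\sum_k\xi_{ki}^2\le2n$.

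**(a)** *The outliers.* Let $D=\lceil64\log p\rceil$. By Hoeffding's inequality for a random choice, there exist $w_1,\dots,w_D\in\{\pm1\}^p$ such that $H=D^{-1}\sum_aw_aw_a^\top$ satisfies $|H_{ij}|\le1/4$ for $i\ne j$. For $|S|=s\ge3$, the matrix $H_S$ has trace $s$, rank at most $D$, and largest eigenvalue at most $1+(s-1)/4\le s/2$. Its second largest eigenvalue is therefore at least $s/(2D)$.

Define $t$ by $P(|\xi\xi'|>t)=2m/n$. Markov's inequality gives $t\le n/(2m)$. The bound $P(|\xi\xi'|>t)\ge P(|\xi|>\sqrt t)^2$ gives $t\ge c\log(n/m)$.

Generate the outlying rows $o^\top/\sqrt n$ independently, as follows. Pick $w$ uniformly from $w_1,\dots,w_D$. Then, independently for each $i$ and with equal probabilities, set $o_i=p\,w(i)$ or $o_i=-(t/p)\,w(i)$.

Each product $o_io_j$ equals $w(i)w(j)$ times one of $p^2$, $-t$ and $t^2/p^2$. Products of size $p^2$ are larger than all others and number at most $m$, so they are discarded. By Chernoff's bound, for every $i\ne j$ at least $m$ authentic products exceed $t$ in absolute value. So all the other outlying products in $T_{ij}$ are kept.

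The outliers thus contribute to $nT_{ij}$ a sum of $m$ i.i.d. variables bounded by $t$. Their mean is $-t'H_{ij}$, where $t'=t/2-t^2/(4p^2)\in[t/4,t/2]$. By Hoeffding's inequality,
$$
T=-\frac{t'm}nH+T^{\rm diag}+T^{\rm out}+T^{\rm auth}. \tag{14}
$$
Here $T^{\rm diag}\preceq4I$ is diagonal, $T^{\rm out}$ has entries at most $Ct\sqrt{m\log p}/n$ in absolute value, and $T^{\rm auth}$ is the off-diagonal contribution of the kept authentic products.

*The authentic part.* Fix a unit vector $z$. Let $F=n\,z^\top T^{\rm auth}z$, and let $F_1$ be the same sum without trimming. Condition on the outliers and on all $|\xi_{ki}|$, and absorb the signs of $z$ into those of the $\xi_{ki}$. Then $F$ and $F_1$ are polynomials in independent signs with nonnegative coefficients, and the coefficients of $F_1$ dominate those of $F$. Comparing conditional moments and then averaging gives
$$
\mathbb Ee^{\pm F/4}\le\mathbb Ee^{F_1/4}\le\mathbb E\exp\Big(\tfrac14\sum_k\big(\textstyle\sum_iz_i\xi_{ki}\big)^2\Big)=2^{n/2}.
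$$
Take a $1/4$-net of at most $9^s$ unit vectors on each set $S$ of size $s$. Markov's inequality and a union bound over $s$, $S$ and the net give
$$\|T^{\rm auth}_S\|\le C(1+s\log p/n)\quad\text{for all }S.$$

*Conclusion.* By (14) and Weyl's inequality, the second smallest eigenvalue of $T_S$ is at most
$$
C+\frac sn\Big(C\log p+Ct\sqrt{m\log p}-\frac{tm}{8D}\Big)\le C-\frac{stm}{16nD},
$$
provided $m$ is at least a large multiple of $\log^3p$. This is below $-\lambda$ once $s>16(C+\lambda)nD/(tm)$. Since $1+\lambda=1/\alpha$, Lemma 1 gives (3).

**(b)** Let $s_0=\lfloor cn/(\alpha m\log p)\rfloor$. Then $s_0\le cn/\log p<\min\{p,n-m\}$. Let $G$ be the ordinary Gram matrix of the authentic rows. The smallest singular value of a fixed $n\times s$ authentic submatrix is below $1-\sqrt{s/n}-x$ with probability at most $e^{-nx^2/2}$. By a union bound, $G_S\succeq I/2$ for all $|S|\le s_0$.

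As in [1, 2], an outlying product is kept only if an authentic product of at least the same absolute value is discarded. Hence $|T_{ij}-G_{ij}|\le Cm\log p/n$, whatever the outliers are. For small $c$ it follows that $\hat\Gamma_S\succ0$ whenever $|S|\le s_0$.

Suppose $\operatorname{sat}(X)\le s_0$, and fix $y$. The objective is coercive on $s_0$-sparse vectors, so the global minimizers are bounded uniformly in $R$. For large $R$ they are interior points of the ball. Thus $\hat\gamma=\hat\Gamma\beta$ for some $s_0$-sparse $\beta$. All attainable vectors $\hat\gamma$ therefore lie in a finite union of subspaces of dimension at most $s_0$.

Now take $y$ arbitrary on $s_0+1$ authentic rows, sufficiently large on $m$ other authentic rows, and zero elsewhere. This realizes every $\hat\gamma$ in the span of those $s_0+1$ rows. The span has dimension $s_0+1$ almost surely, a contradiction. ∎

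## 9 Proof of Theorem 3

For $a\in\mathbb R^N$, let $J(a)$ index its $m$ largest entries in absolute value, with the tie rule of Definition 1. We claim that
$$
J(a)=J(b)=J\quad\Longrightarrow\quad\langle a,b\rangle_m=\sum_{k\notin J}a_kb_k. \tag{15}
$$
If all products outside $J$ vanish, both sides are zero. Otherwise let $k\in J$ and $l\notin J$ with $a_lb_l\ne0$. Then $|a_kb_k|\ge|a_lb_l|$, and equality forces $|a_k|=|a_l|$ and hence $k<l$. So the discarded set is exactly $J$, which proves (15).

Take a global minimizer $\beta$ of smallest support. Suppose it selects $N-m+2$ columns with a common set $J$. There is a nonzero $w$ supported on these columns with $(Xw)_k=0$ for all $k\notin J$ and $\operatorname{sgn}(\beta)^\top w=0$. By (15), $w^\top Tw=0$.

Along $\beta+tw$ the objective is affine, and the $l_1$ norm is constant until a coordinate vanishes. Minimality at $t=0$ makes the objective constant. Moving until a coordinate vanishes gives a sparser minimizer, a contradiction. Each of the $\binom Nm$ sets $J$ thus accounts for at most $N-m+1$ selected columns.

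For the lower bound, let the columns of $X$ be the indicators of all $p=\binom N{m+1}$ sets of $m+1$ rows, and let $y$ be the all-ones vector. Distinct columns share at most $m$ rows, so $T=I$. Every coordinate of $\hat\gamma$ equals one. The unique minimizer has all $p$ coordinates equal to $\min\{1,R/p\}$. ∎
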